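# Remembering Only the Last Order: Tight Regret Bounds for Continuous Newsvendor Rules under Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) stores $n$ weights. Over $t$ periods, its regret is at most a factor $\alpha$ times that of the best plan with $k$ constant pieces, plus $O(k\ln n+t/n)$. We determine how small the additive term can be for bounded demands when, as in exponential smoothing, each order is a fixed, deterministic, continuous function of the previous order and demand. For $1\le\alpha<2$ the answer is $\Theta(k^{1-\theta}t^{\theta})$, where $\theta=\kappa/(1+\kappa)$ and $\kappa\in(0,1]$ solves $\max_{0\le p\le1}(1+p^\kappa)/(1+p)=\alpha$. For $\alpha\ge2$ it is $\Theta(k)$. The constants depend on $\alpha$, the costs, and the demand range, while the exponent depends only on $\alpha$. We then show that a continuous rule storing one more number attains $O(k)$ for every fixed $\alpha>1$, without knowing $t$, $k$, or the demand range.

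Keywords: *Newsvendor Problem; Demand Shocks; Exponential Smoothing; Online Learning; Limited Memory; Lower Bounds.*

## 1 Introduction and Motivation

A firm that sells a perishable product must decide how strongly to react to each day's demand. A surprising demand may signal a shock, in which case the order should follow it quickly. It may also be an isolated outlier, in which case any reaction is a mistake. The simplest ordering rules make this decision with almost no memory. Exponential smoothing, for example, needs only its previous order and the demand just observed.

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) propose Weighted Majority Newsvendor Shifting (WMNS) as an alternative. It keeps a weight for each of $n$ simulated experts spread over the demand range. Their benchmark, SSTOPT, is the best plan in hindsight that consists of $k$ constant pieces. For zero salvage value, their Theorem 2 has the form

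$$\mathsf{WMNS}_{TotalRegret}\le\alpha\cdot\mathsf{SSTOPT}_{TotalRegret}+O(k\ln n+t/n),\tag{1}$$

where the factor $\alpha>1$ is set by the algorithm's parameters. With $n$ fixed, the additive term is linear in the horizon $t$. Making it logarithmic requires a number of weights that grows with $t$. They compare WMNS with exponential smoothing only by simulation, which leaves open what the stored weights buy in the worst case.

In this paper, we find how far (1) can be improved with almost no memory. We call a rule *order-only* if its next order is a deterministic, time-independent function of its last order and the last demand. Among continuous order-only rules, the factor 2 is a sharp threshold. At $\alpha=2$, a form of exponential smoothing has additive term $O(k)$. Below 2, every such rule pays a power of $t$, and we find that power exactly. It falls from $1/2$ at $\alpha=1$ to $1/4$ at $\alpha=4/3$, and tends to 0 as $\alpha$ tends to 2.

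One more stored number removes the threshold. We give a continuous rule that remembers its last order and a smoothed average of its own regret. For every fixed $\alpha>1$ its additive term is $O(k)$, so both the $\ln n$ and the $t/n$ in (1) disappear. All of our results allow any salvage value below the purchase cost.

## 2 Literature Review

Section 2.1 reviews regret bounds for the newsvendor problem. Section 2.2 covers learning with limited memory and the ideas that our algorithms borrow.

### 2.1 Newsvendor Problem with Changing Demand

WMNS adapts the shifting-target algorithm of Littlestone and Warmuth (1994). Levina, Levin, McGill, Nediak, and Vovk (2010) aggregate over a continuum of order quantities, and Zhang, Vovk, and Zhang (2014) extend this approach to switching benchmarks. An, Li, Moseley, and Ravi (2023) and Chen, Lyu, Yuan, and Zhou (2025) give nearly matching regret bounds when demands are drawn from changing distributions.

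These newsvendor papers compare with their benchmark at factor $\alpha=1$. In our setting the optimal rate at that factor is the classical $\sqrt{kt}$, which gradient descent attains while storing only its last order (Zinkevich 2003). The worst-case rate at $\alpha=1$ therefore says nothing about the value of memory. It is the multiplicative form of (1) that reveals it.

### 2.2 Machine Learning with Limited Memory

Guarantees with a factor above 1 are known as $\alpha$-regret bounds (Kakade, Kalai, and Ligett 2009), and are closely related to small-loss bounds. Gradient methods give small-loss bounds for smooth losses (Srebro, Sridharan, and Tewari 2010), but the newsvendor loss is not smooth. Sakaue (2026) studies minimax small-loss regret in online convex optimization. Our concern is the memory that such a guarantee needs.

Peng and Rubinstein (2023) study the trade-off between memory and regret for expert advice, and Dar and Feder (2014) study finite-state prediction under squared error. Ma, Muthukrishnan, and Sandler (2013) estimate quantiles of stochastic streams using one or two stored values. The closest work in spirit is that of Bansal, Gupta, Krishnaswamy, Pruhs, Schewior, and Stein (2015), who find the best competitive ratio of a deterministic memoryless algorithm on the line. Their player sees each cost function before acting and pays for movement, so their bounds do not apply here.

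Our algorithms use familiar components. At $\alpha=2$, the first algorithm moves a distance proportional to the cost incurred, which is the balancing idea of Bansal et al. For $\alpha<2$, it is a modified gradient step for the $L_p$-quantile loss of Chen (1996), with $p=2-\kappa$. The second algorithm takes an implicit gradient step (Kulis and Bartlett 2010) whose size is set by a running estimate of scale, as in robust exponential smoothing (Gelper, Fried, and Croux 2010). To our knowledge, the upper and lower bounds for $1<\alpha<2$ and the worst-case guarantee for the second algorithm are new.

## 3 Algorithm Descriptions and Theoretical Bounds

In each period $j=1,\dots,t$, the firm orders $x_j$ and then observes a demand $d_j\in[m,M]$. Demands are otherwise arbitrary. Let $r$, $c$, $s$, and $c_u$ be the selling price, purchase cost, salvage value, and stockout cost. Put $b=r-c+c_u$ and $h=c-s$, and assume both are positive. The regret of order $x$ against demand $d$ is

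$$\ell(x,d)=b(d-x)_++h(x-d)_+ .$$

We choose units so that $b+h=1$ and $[m,M]=[0,1]$. To return to the original units, multiply each additive term by $(b+h)(M-m)$. With $\mu=\min\{b,h\}$, we have $\mu|x-d|\le\ell(x,d)\le|x-d|$.

**Definition 1** *For $1\le k\le t$ and $\alpha\ge1$, the $\alpha$-regret of a rule is*

$$R_\alpha(t,k)=\sup\Big\{\sum_{j=1}^t\ell(x_j,d_j)-\alpha\sum_{j=1}^t\ell(u_j,d_j)\Big\}.$$

*The supremum is over all demand sequences and all plans $u_1,\dots,u_t\in[0,1]$ with at most $k$ constant pieces.*

Thus $R_\alpha(t,k)$ is the smallest additive term with which the rule satisfies a bound of the form (1).

**Definition 2** *An order-only rule consists of an interval $X\subseteq\mathbb R$, a first order $x_1\in X$, and a function $f:X\times[0,1]\to X$. It orders $x_{j+1}=f(x_j,d_j)$. The rule is continuous if $f$ is continuous. All three components may be tuned to $t$, $k$, $\alpha$, and the costs.*

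The quantity $\max_{0\le p\le1}(1+p^\kappa)/(1+p)$ is continuous and strictly decreasing in $\kappa\in(0,1]$. It equals 1 at $\kappa=1$ and tends to 2 as $\kappa\to0$. For $1\le\alpha<2$ we can therefore define $\kappa\in(0,1]$ and $\theta$ by

$$\alpha=\max_{0\le p\le1}\frac{1+p^\kappa}{1+p},\qquad\theta=\frac{\kappa}{1+\kappa}.\tag{2}$$

Let $\rho\in(0,1)$ attain the maximum, taking $\rho=1/2$ when $\alpha=1$. Then

$$\alpha(1+\rho)-1=\rho^\kappa.\tag{3}$$

For $\alpha=2$ we put $\kappa=\theta=0$.

### 3.1 An Order-Only Rule

Our first rule responds to a large error $e$ with a move roughly proportional to $e^{1-\kappa}$.

**Algorithm POWER**

**Step 1. Set the constants.** Let $A=(t/k)^\theta$. Let $K=12/(1-\rho^\kappa)$ if $1<\alpha<2$, and $K=0$ if $\alpha\in\{1,2\}$. Choose any $x_1\in[0,1]$.

**Step 2. Revise the order.** After observing $d_j$, obtain $x_{j+1}$ by moving from $x_j$ toward $d_j$ a distance

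$$\frac{\ell(x_j,d_j)}{\max\{1,\ A|d_j-x_j|^\kappa-K\}}.$$

This rule is continuous and never moves past the demand. At $\alpha=2$ the denominator is 1. The rule is then exponential smoothing with smoothing constant $b$ after a shortage and $h$ after a surplus. The three theorems below are proved in the appendices.

**Theorem 1** *For $1\le\alpha<2$,* POWER *satisfies $R_\alpha(t,k)\le Ck^{1-\theta}t^\theta$, where $C$ depends only on $\alpha$ and $\mu$. For $\alpha=2$, it satisfies $R_2(t,k)\le k$.*

### 3.2 A Matching Lower Bound

**Theorem 2** *Let $1\le\alpha<2$. There is a constant $C$, depending only on $\alpha$ and $\mu$, such that for all $1\le k\le t$, every continuous order-only rule satisfies*

$$R_\alpha(t,k)\ge k^{1-\theta}t^\theta/C.$$

The theorem assumes no monotonicity, translation invariance, or modulus of continuity. It applies even when $k=1$, so that the benchmark is a single order quantity.

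To see where the exponent comes from, define the *gain* of a step as the distance moved divided by the regret incurred. Suppose a demand at distance $e$ pushes the order across a short interval, and a demand at distance $\rho e$ on the other side pushes it back. This cycle can be repeated. Comparing with the plan that always orders the second demand shows, through (3), that the return trip needs about $\rho^{-\kappa}$ times the gain of the outward trip. Gains must therefore grow as errors shrink. Once they are of constant size, an isolated outlier causes an overreaction that no factor below 2 can absorb.

Every deterministic rule also has $R_\alpha(t,k)\ge\mu k/2$, whatever its memory. To see this, place each of the first $k$ demands at an endpoint of $[0,1]$ farthest from the order, and then repeat the last demand. A plan with $k$ pieces has zero regret on this sequence. We obtain the following corollary.

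**Corollary 1** *Fix $\alpha$ and the costs. The least $\alpha$-regret of a continuous order-only rule is $\Theta(k^{1-\theta}t^\theta)$ if $1\le\alpha<2$, and $\Theta(k)$ if $\alpha\ge2$.*

### 3.3 Storing One More Number

Our second rule keeps track of how large its errors have recently been.

**Algorithm CLIP**

**Step 1. Set the constants.** Choose $\varepsilon\in(0,1/3)$ and $x_1\in[0,1]$. Let $\lambda=\mu\varepsilon^2$ and $v_1=0$.

After each demand $d_j$, perform steps 2 and 3.

**Step 2. Smooth the regret.** Let $v_{j+1}=\big(v_j+\lambda\,\ell(x_j,d_j)\big)/(1+\lambda)$.

**Step 3. Revise the order.** Let $\sigma_j=2\varepsilon v_{j+1}/\mu$. The next order $x_{j+1}$ is the point of $[x_j-h\sigma_j,\ x_j+b\sigma_j]$ closest to $d_j$.

The state of CLIP is the pair $(x_j,v_j)$, and its update is continuous and piecewise linear. The update commutes with shifting and rescaling the demands, so it needs no estimate of $[m,M]$. It also makes no use of $t$ or $k$.

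**Theorem 3** *For every demand sequence in $[0,1]$ and every plan $u_1,\dots,u_t$, with $u_0=x_1$,* CLIP *satisfies*

$$(1-3\varepsilon)\sum_{j=1}^t\ell(x_j,d_j)\le\sum_{j=1}^t\ell(u_j,d_j)+\varepsilon^{-3/2}\sum_{j=1}^t|u_j-u_{j-1}|+1 .$$

Each shock is charged in proportion to its size, and the bound does not deteriorate as the salvage value approaches the purchase cost. Taking $\varepsilon=(\alpha-1)/(3\alpha)$ gives the following.

**Corollary 2** *For $1<\alpha\le2$,* CLIP *satisfies $R_\alpha(t,k)\le32(\alpha-1)^{-3/2}k$ for all $1\le k\le t$ simultaneously.*

For fixed $\alpha$ and costs, this is within a constant factor of the best possible for deterministic rules with any amount of memory.

Corollary 2 also shows that continuity cannot be dropped from Theorem 2 when $\alpha>1$. Run CLIP on demands rounded to a grid of mesh $1/t$. There are finitely many rounded histories of length at most $t$, so we can perturb the orders by at most $1/t$ to make them distinct for distinct histories. The last order then identifies the history. This gives a discontinuous order-only rule whose $\alpha$-regret exceeds the bound of Corollary 2 by at most $2+\alpha$.

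## 4 Numerical Comparison

Table 1 lists some solutions of (2). A modest increase in the factor lowers the exponent considerably.

| Factor $\alpha$ | $1$ | $(1+\sqrt2)/2$ | $4/3$ | $\approx1.42$ | $\approx1.64$ | $2$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/9$ | $0$ |
| Exponent $\theta$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/10$ | $0$ |

Table 1: The optimal exponent of $t$ for continuous order-only rules.

Table 2 evaluates two guarantees with the experimental parameters of O'Neil et al. These are $r=40$, $c=20$, $c_u=0$, and $[m,M]=[300,1200]$, with $n=64$, $\beta=0.1$, and $\delta=0.5$ for WMNS. We set $s=0$, as their theorem requires. The entries are worst-case bounds and do not predict average performance in simulations.

| Algorithm | Numbers stored | Factor | Term per piece | Term per period |
|---|---|---|---|---|
| WMNS | 64 | 5.12 | about \$286,000 | about \$720 |
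| POWER, $\alpha=2$ | 1 | 2 | \$36,000 | 0 |

Table 2: Guarantees relative to SSTOPT.

## 5 Concluding Remarks

We have determined, up to constant factors, the trade-off between the multiplicative and additive terms for continuous order-only rules. Such rules can avoid dependence on the horizon exactly when the factor is at least 2. One more stored number avoids it at every factor above 1.

Several questions remain. First, the cost per shock in Corollary 2 grows like $(\alpha-1)^{-3/2}$, while that of WMNS grows like $(\alpha-1)^{-1}$ times a logarithm. Our bound is therefore not better in every regime, and we do not know the best dependence on $\alpha$ attainable with two numbers. Second, Theorem 2 does not cover rules that randomize, consult a clock, or order a non-invertible function of a single stored number. Finally, we have assumed that demand is observed even after a stockout. The corresponding trade-off for sales data may be different.

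## A Proof of Theorem 1

Let $x'$ be the order that follows order $x$ and demand $d$. In each case we give an even function $\Phi$, with $0\le\Phi\le A$ on $[-1,1]$, such that for all $x,d,u\in[0,1]$,

$$\ell(x,d)+\Phi(u-x')-\Phi(u-x)\le\alpha\,\ell(u,d)+\gamma.\tag{4}$$

Here $\gamma=0$ if $\alpha=2$, and $\gamma=O(A^{-1/\kappa})$ otherwise. Summing (4) over each piece of a plan gives $R_\alpha(t,k)\le kA+\gamma t$. The choice $A=(t/k)^\theta$ then proves the theorem.

Inequality (4) is trivial if $d=x$. By reflection, which exchanges $b$ and $h$, we may assume $d>x$. Write $e=d-x$, $y=u-x$, and $z=x'-x$. Then $\ell(x,d)=be$ and $\ell(u,d)\ge b(e-y)_+$.

**The case $\alpha=2$.** Take $\Phi(y)=|y|$. Since $z=be$, the left side of (4) is $0$ if $y\ge z$, is $2be-2y$ if $0<y<z$, and is $2be$ if $y\le0$. Each is at most $2b(e-y)_+$.

**The case $\alpha=1$.** Take $\Phi(y)=Ay^2/2$ and let $\pi=\min\{1,Ae\}$, so that $Az=b\pi$. The left side of (4) equals

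$$\pi b(e-y)+(1-\pi)be+Az^2/2\le\ell(u,d)+3/(2A).$$

**The case $1<\alpha<2$.** Let $\psi$ be the odd function with $\psi(y)=(Ay^\kappa-K+2)_+$ for $y\ge0$, and let $\Phi(y)=\int_0^y\psi$. As $\psi$ is nondecreasing,

$$\Phi(y-z)-\Phi(y)\le z\,\psi(z-y).$$

Put $N=Ae^\kappa$. Let $N_0\ge2K$ be a sufficiently large constant depending only on $\alpha$.

Suppose first that $N<N_0$. Then $z\le e\le e_*$, where $e_*=(N_0/A)^{1/\kappa}$. By Young's inequality,

$$z\,\psi(z-y)\le N_0\,e_*^{1-\kappa}(|y|+e_*)^\kappa\le\mu|y|+O(e_*).$$

Since $\mu|y|\le\ell(u,d)+e_*$ and $\ell(x,d)\le e_*$, we obtain (4).

Now suppose that $N\ge N_0$. Then $z=be/(N-K)\le\nu e$, where $\nu=2/N$. Put $p=(z-y)/e$. We have $z\psi(z-y)=be\,G(p)$, where $G$ is odd and

$$G(p)=\frac{(Np^\kappa-K+2)_+}{N-K}\qquad(p\ge0).$$

Also $e-y\ge e(1+p-\nu)$. Hence (4) holds with $\gamma=0$ provided that

$$1+G(p)\le\alpha(1+p-\nu)_+\qquad\text{for all real }p.\tag{5}$$

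We check (5) on three ranges.

*(i) $p\le-(1-\nu)$.* Here $N|p|^\kappa\ge N(1-\nu)=N-2$, so $G(p)\le-1$.

*(ii) $p=-q$ with $0\le q\le1-\nu$.* Let $q_0=1-\nu-1/\alpha$. For $N_0$ large, $q_0>0$ and $Nq_0^\kappa\ge K$. If $q\le q_0$, the right side of (5) is at least 1 and the left side is at most 1. On $[q_0,1-\nu]$, the left side is convex in $q$ and the right side is linear. We have already checked both endpoints of this interval.

*(iii) $p\ge0$.* Let $\Lambda=\alpha(1+p)-1$. We need $G(p)\le\Lambda-\alpha\nu$. The right side is nonnegative for $N_0$ large, and $(N-K)\alpha\nu\le4$. It therefore suffices to show that

$$K\Lambda-K+6\le N(\Lambda-p^\kappa).\tag{6}$$

By (2), and because $p^\kappa\le p$ for $p\ge1$, the function $\Lambda-p^\kappa$ is nonnegative. It is strictly convex, so by (3) it vanishes only at $p=\rho$, where $\Lambda=\rho^\kappa<1$.

If $\Lambda\le(1+\rho^\kappa)/2$, the left side of (6) is at most 0 by the choice of $K$. On the range $\Lambda\ge(1+\rho^\kappa)/2$, the ratio $(\Lambda-p^\kappa)/\Lambda$ is continuous and positive, and it tends to 1 as $p\to\infty$. It is thus bounded below by a positive constant. The left side of (6) is at most $K\Lambda$, so (6) holds for $N_0$ large. ∎

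## B Proof of Theorem 2

Throughout, $C$ denotes a constant depending only on $\alpha$ and $\mu$, whose value may change between occurrences. Fix a continuous order-only rule, and assume that $R=R_\alpha(t,k)$ is finite. By Section 3.2, $R\ge\mu/2$.

Put $A=1+R/k$. We will show that

$$R/t\ge\eta_0A^{-1/\kappa}\tag{7}$$

for a constant $\eta_0>0$ depending only on $\alpha$ and $\mu$. This implies the theorem. If $R\le k$, then (7) gives $R\ge t/C\ge k^{1-\theta}t^\theta/C$. If $R>k$, it gives $R^{1+1/\kappa}\ge tk^{1/\kappa}/C$, which is the claimed bound.

Suppose that (7) fails. The constant $\eta_0$ is chosen last, so we may take $R/t$ to be as small, and hence $t$ as large, as we need.

The *excess* of a demand sequence against a plan is the rule's total regret minus $\alpha$ times the plan's. Starting from $x_1$, a sequence of length at most $t$ has excess at most $R$ against any plan with at most $k$ pieces. This follows by padding the sequence with demands equal to the plan's last value.

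### B.1 Cycles and the Direction of Movement

Let $X_n$ be the set of orders that the rule can reach after exactly $n$ demands. It is a continuous image of a cube, and hence an interval. Let $x^0_n,x^1_n\in X_n$ be the orders reached under the constant demands 0 and 1. With $N=2\lceil16R/\mu\rceil\le t/2$,

$$\sum_{n=0}^{N-1}\big(|x_n^0|+|1-x_n^1|\big)\le2R/\mu\le N/16 .$$

Some two consecutive terms therefore sum to at most $1/8$. We fix $n\le N-2$ such that both $X_n$ and $X_{n+1}$ contain $W=[1/8,7/8]$.

Any order in $X_n\cup X_{n+1}$ is reached by a prefix whose excess against any constant plan is at least $-2N$. Put

$$R_1=R+2N\le CR,\qquad\gamma=4R_1/t,\qquad\zeta=\gamma/\mu .$$

Extending the first piece of a plan backward over the prefix gives the first of four facts.

**(a)** *From any order in $X_n\cup X_{n+1}$, a sequence of length at most $t/2$ has excess at most $R_1$ against any plan with at most $k$ pieces.*

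A *cycle* is a demand sequence of length $P\le t/2$ that takes some order in $W$ back to itself. It can be repeated $\lfloor t/(2P)\rfloor\ge t/(4P)$ times, so (a) gives the second fact.

**(b)** *A cycle of length $P$ has excess at most $\gamma P$ against any constant plan.*

An order at distance at least $2\zeta$ from the demand has regret at least $2\gamma$. Since $R_1=\gamma t/4$, (a) also gives the third.

**(c)** *From an order in $W$, under a constant demand $d$, the order stays at distance at least $2\zeta$ from $d$ for at most $t/8$ periods.*

The fourth fact says that the rule moves in the direction of the demand.

**(d)** *If $x\in W$ and $|d-x|>\zeta$, then $f(x,d)-x$ is nonzero and has the sign of $d-x$.*

To prove (d), note that $f(x,d)=x$ would give a cycle of length 1 with excess $\ell(x,d)>\gamma$ against the plan $d$. This contradicts (b). Hence $f(x,d)-x$ has constant sign on the convex set $\{(x,d)\in W\times[0,1]:d>x+\zeta\}$.

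Suppose this sign is negative. Let $y_0=1/2$ and $y_{i+1}=f(y_i,1)$, so that $y_1<y_0$. While this sequence decreases, every period costs at least $b/2$. By (a), there is a first index $j\le2R_1/b$ with $y_{j+1}\ge y_j$. Then $f(\cdot,1)$ has a fixed point $y^*\in[y_j,y_{j-1}]$.

The interval $X_{n+1}$ contains $y_0$, and it contains $y_1$ because $y_0\in X_n$. The image of $[y_1,y_0]$ under $j-1$ iterations of $f(\cdot,1)$ contains $[y_j,y_{j-1}]$. So from some order in $X_{n+1}$, the constant demand 1 leads to $y^*\le1/2$ in $j-1$ periods and keeps the order there. The excess against the plan 1 is at least $(\lfloor t/2\rfloor-j)b/2>R_1$, contradicting (a). The case $d<x-\zeta$ is symmetric.

### B.2 Finding a Step of Constant Gain

A *step* is a pair $(x,d)$ with regret $L=\ell(x,d)>0$. Its *length* is $z=|f(x,d)-x|$, and its *gain* is $z/L$.

**Lemma 1** *There is a constant $C_1\ge1$, depending only on $\alpha$ and $\mu$, with the following property. For any $\omega\in(0,1)$, if $\eta_0$ is small enough in terms of $\alpha$, $\mu$, and $\omega$, there is a step with $x\in[1/2,3/4]$, gain at least $1/C_1$, and*

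$$\omega A^{-1/\kappa}/C_1\le L\le C_1\omega .$$

*Proof.* Let $J\subseteq W$ be a closed interval, and let $d$ be a demand at distance at least $2\zeta$ from $J$. Start at the endpoint of $J$ farther from $d$. Let $T(J,d)$ be the number of periods of demand $d$ needed to reach or pass the other endpoint. By (c) and (d), the order moves monotonically and $T(J,d)\le t/8$. We use two constructions.

*Subdivision.* For each integer $q\ge1$, some interval $J'\subseteq J$ of length $|J|/q$ has

$$T(J',d)\le T(J,d)/q+1 .$$

To find it, divide the crossing into at most $q$ groups of at most $\lceil T(J,d)/q\rceil$ consecutive periods. One group covers a length at least $|J|/q$ of $J$. Let $J'$ begin where this group begins.

*Round trip.* Let $d$ and $d'$ lie on opposite sides of $J$, each at distance at least $2\zeta$. Cross $J$ using $d$, but replace the last demand by one between $d'$ and $d$ that lands exactly on the endpoint. Such a demand exists by the intermediate value theorem, because by (d) the demand $d'$ would move the order backward. Return using $d'$ in the same way. This is a cycle of length $T(J,d)+T(J,d')\le t/4$, with two replaced demands.

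We first show that $J=[1/2,3/4]$ satisfies

$$T(J,1)\le CA.\tag{8}$$

If $k=1$, then (a) gives $T(J,1)\,b/4\le R_1\le CA$. If $k\ge2$, take the round trip with demands 1 and 0, and let $P$ be its length. Compare it with the plan that orders 1 on the way up and 0 on the way down. The excess is at least $(P-2)\mu/4-4$. Within the limits of (a), we can repeat the trip at least $\min\{k/3,\ t/(4P)\}$ times. Thus

$$(P-2)\mu/4-4\le3R_1/k+\gamma P .$$

Since we may assume $\gamma\le\mu/8$, this gives (8).

Let $I$ be the least integer with $\rho^I\le\omega A^{-1/\kappa}$. For $0\le i\le I$, put $\tau_i=\rho^{(I-i)\kappa/2}$, and let $w_i$ be the largest integer power of 2 not exceeding $\rho^i\tau_i/4$. The $w_i$ are nonincreasing, and each ratio $w_i/w_{i+1}$ is an integer at most $2/\rho$. Put $w_{-1}=w_0$.

We construct nested intervals $J_i$ of length $w_i$, and demands $d_i$ lying alternately above and below them. Write $T_i=T(J_i,d_i)$. Let $d_0=1$. By (8) and subdivision, choose $J_0\subseteq[1/2,3/4]$ with $T_0\le CAw_0+1$. Let $e_0\in[1/4,1/2]$ be the distance from $d_0$ to $J_0$, and put $e_i=\rho^ie_0$. We have $e_I\ge\rho\omega A^{-1/\kappa}/4$ and $\zeta\le C\eta_0A^{-1/\kappa}$, so $e_I\ge2\zeta$ for small $\eta_0$.

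Given $J_i$ with $i<I$, place $d_{i+1}$ at distance $e_{i+1}$ from $J_i$, on the side opposite to $d_i$. This demand is within $e_0$ of $J_0$, and so lies in $[0,1]$. Let $T'=T(J_i,d_{i+1})$. By subdivision, choose $J_{i+1}\subseteq J_i$ with

$$T_{i+1}\le T'w_{i+1}/w_i+1.\tag{9}$$

Let $a_i=b$ for even $i$ and $a_i=h$ for odd $i$. Every point of $J_i$ is at distance between $e_i$ and $e_i+w_{i-1}$ from $d_i$. Hence $D=|d_i-d_{i+1}|$ is at most $(1+\rho)e_i+w_{i-1}$. Applying (b) to the round trip on $J_i$, with the constant plan $d_{i+1}$, gives

$$(T_i-1)a_ie_i+(T'-1)a_{i+1}e_{i+1}\le\alpha(T_i+1)a_iD+\gamma(T_i+T').$$

Using (3) and $D\le Ce_i$, we rearrange this as

$$T'(a_{i+1}e_{i+1}-\gamma)\le T_ia_ie_i\Big(\rho^\kappa+\frac{\alpha w_{i-1}}{e_i}+\frac{\gamma}{a_ie_i}\Big)+Ce_i .$$

Now $w_{i-1}/e_i\le C\tau_i$. Also, $e_I\ge2\zeta$ implies $\gamma/(a_ie_i)\le\rho^{I-i}/2\le\tau_i/2$ for every $i\le I$. Therefore

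$$T'a_{i+1}e_{i+1}\le(1+C\tau_i)\rho^\kappa\,T_ia_ie_i+Ce_i.\tag{10}$$

Let $Y_i=\tau_i^2\,T_ia_ie_i/w_i$. We have $\rho^\kappa\tau_{i+1}^2=\tau_i^2$ and $e_i/w_i\le4/\tau_i$, so (9) and (10) give

$$Y_{i+1}\le(1+C\tau_i)Y_i+C\tau_i .$$

Initially, $Y_0\le C(A\rho^{I\kappa}+\tau_0)\le C$. Since $\sum_i\tau_i\le1/(1-\rho^{\kappa/2})$, it follows that $Y_I\le C$. None of these constants depends on $\omega$.

As $\tau_I=1$, some step in the crossing of $J_I$ has length at least $w_I/T_I\ge e_I/C$. Its regret lies between $\mu e_I$ and $e_I+w_{I-1}\le Ce_I$. This step has the required properties. ∎

### B.3 The Response to an Outlier

**Lemma 2** *There is a constant $\eta\in(0,1/32]$, depending only on $\alpha$ and $\mu$, with the following property. Let $(x,d)$ be a step with $x\in[3/16,13/16]$, regret $L$, and length $z$. Suppose that $\xi=\eta\min\{z,L\}$ satisfies $\zeta\le\eta\xi$. Then $z/L\le1/\mu$. Moreover, there is a step that starts within $L/\mu$ of $x$, has regret in $[\mu\xi,L]$, and has gain at least $(2/\alpha)(z/L)$.*

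*Proof.* We build a cycle at $x$ in three parts. The first part is the single demand $d$.

In the second part, use the demand $x$ until the order is first within $\xi$ of $x$. This takes at least one period, since $z>\xi$. Each of its periods costs at least $\mu\xi\ge2\gamma$. By (a) with the plan $x$, the regret of this part within the first $t/2$ periods is at most $R_1+1\le2R_1$. The part therefore lasts at most $t/4$ periods. Let $S$ be its total regret, and let $y$ be the order it reaches.

If $y=x$, put $u=x$ and leave the third part empty. Otherwise, let $u$ be at distance $2\zeta$ from $x$, on the side opposite to $y$. Use the demand $u$ until the order reaches or passes $x$, which takes at most $t/8$ periods by (c) and (d). Replace the last demand by one that lands exactly on $x$. By (d) and the intermediate value theorem, there is such a demand within $\xi+2\zeta$ of $x$.

The cycle has length at most $1+3t/8\le t/2$. For each period, take the excess against the constant plan $u$ and subtract $\gamma$. By (b), these quantities sum to at most 0. Using $\gamma\le\zeta$ and $\alpha\le2$, we bound them from below.

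- The first period contributes at least $-(\alpha-1)L-5\zeta$.
- The second part has at most $S/(\mu\xi)$ periods, and contributes at least $S-5\zeta S/(\mu\xi)\ge(1-5\eta/\mu)S$.
- In the third part, each period before the last contributes at least 0, and the last contributes at least $-2\xi-9\zeta$.

Since $2\xi+14\zeta\le3\xi\le3\eta L$, we obtain

$$(1-5\eta/\mu)S\le(\alpha-1+3\eta)L .$$

Because $\alpha<2$, we have $\alpha-1<\alpha/2$. We can therefore choose $\eta$ so small that this implies

$$S\le(1-\eta)(\alpha/2)L .$$

The first period of the second part costs at least $\mu z$. Hence $\mu z\le S\le L$, which is the first claim.

The steps of the second part have total length at least $z-\xi\ge(1-\eta)z$ and total regret $S$. One of them therefore has gain at least $(2/\alpha)(z/L)$. Its regret lies in $[\mu\xi,L]$. Its demand is $x$, so it starts within $L/\mu$ of $x$. ∎

### B.4 Completing the Proof

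Let $Q$ be the least integer with $(2/\alpha)^Q/C_1>1/\mu$. Choose $\omega\in(0,1)$ with $QC_1\omega/\mu\le1/16$. Start with the step given by Lemma 1, and apply Lemma 2 repeatedly.

We check inductively that the step obtained after $j\le Q$ applications satisfies the hypotheses of Lemma 2. Regrets do not increase from one step to the next. The step therefore starts within $jC_1\omega/\mu\le1/16$ of $[1/2,3/4]$, and so in $[3/16,13/16]$.

All gains are at least $1/C_1$, so each step has $\xi\ge\eta L/C_1$. Each application thus multiplies the regret by at least $\mu\eta/C_1$, and

$$\xi\ge(\mu\eta/C_1)^{Q+1}\,\omega A^{-1/\kappa}/C_1 .$$

Since $\zeta\le C\eta_0A^{-1/\kappa}$, we have $\zeta\le\eta\xi$ once $\eta_0$ is small enough.

After $Q$ applications the gain exceeds $1/\mu$. This contradicts the first claim of Lemma 2, and proves (7). ∎

## C Proof of Theorem 3

Write $\ell_j=\ell(x_j,d_j)$. Put $A=\varepsilon^{-3/2}$ and $w_j=2\varepsilon Av_j/\mu$. The definition of CLIP gives

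$$\sigma_j=w_{j+1}/A,\qquad A\lambda=\mu\sqrt\varepsilon,\qquad A(w_j-w_{j+1})=A\lambda w_{j+1}-2\ell_j.\tag{11}$$

We use the potential

$$\Phi(y,w)=A\big(\sqrt{y^2+w^2}-w\big)\ge0 .$$

It is convex in $w$ and $A$-Lipschitz in $y$. For $w>0$, its second derivative in $y$ is at most $A/w$.

Let $z_j=|x_{j+1}-x_j|$. Let $a_j=b$ if $d_j\ge x_j$, and $a_j=h$ otherwise. We claim that for every $u$,

$$\ell_j+\Phi(u-x_{j+1},w_{j+1})-\Phi(u-x_j,w_j)\le\ell(u,d_j)+a_jz_j+\tfrac{\varepsilon}{2}A\lambda w_{j+1}.\tag{12}$$

If $w_{j+1}=0$, then $w_j=\ell_j=z_j=0$ and the claim is trivial. Otherwise, assume by reflection that $d_j\ge x_j$. Write

$$w=w_{j+1},\qquad y=u-x_j,\qquad q=\frac{w}{\sqrt{y^2+w^2}} .$$

Convexity in $w$ and (11) give

$$\Phi(y,w)-\Phi(y,w_j)\le(1-q)(A\lambda w-2\ell_j).\tag{13}$$

Next, write $z_j=\pi b\sigma_j$ with $\pi\in[0,1]$. If $\pi<1$, the order moves all the way to the demand. In either case, $(1-\pi)\ell_j=(1-\pi)bz_j$. We also have $-by\le\ell(u,d_j)-\ell_j$. The bound on the second derivative now gives

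$$\begin{aligned}\Phi(y-z_j,w)-\Phi(y,w)&\le-\pi qby+\pi bz_j/2\\&\le q\,\ell(u,d_j)-\pi q\,\ell_j+\pi bz_j/2\\&\le q\,\ell(u,d_j)-q\,\ell_j+bz_j.\end{aligned}\tag{14}$$

By (13) and (14), the left side of (12) is at most

$$\ell(u,d_j)+bz_j+(1-q)\big(A\lambda w-\ell_j-\ell(u,d_j)\big).$$

Since $\ell_j+\ell(u,d_j)\ge\mu|y|$ and $A\lambda=\mu\sqrt\varepsilon$, the last term can be positive only when $|y|<\sqrt\varepsilon\,w$. In that case $1-q\le y^2/(2w^2)\le\varepsilon/2$. This proves (12).

It remains to sum the last two terms of (12). Let $\mathcal L=\sum_j\ell_j$. Summing the last identity in (11), with $w_1=0$, gives $\sum_jA\lambda w_{j+1}\le2\mathcal L$. The last term of (12) therefore sums to at most $\varepsilon\mathcal L$. Since $A^2\lambda=\mu/\varepsilon$, we also get $\mu\sum_j\sigma_j\le2\varepsilon\mathcal L$.

Let $Z^+$ and $Z^-$ be the total upward and downward movement of the order. Then $Z^+\le b\sum_j\sigma_j$ and $Z^-\le h\sum_j\sigma_j$. Each new order lies between the previous order and the demand, so all orders stay in $[0,1]$ and $|Z^+-Z^-|\le1$. Consequently,

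$$\sum_ja_jz_j=bZ^++hZ^-\le\min\{Z^+,Z^-\}+1\le\mu\sum_j\sigma_j+1\le2\varepsilon\mathcal L+1 .$$

Finally, apply (12) with $u=u_j$ and sum over $j$. The initial potential $\Phi(u_0-x_1,w_1)$ is 0, and the final potential is nonnegative. Changing the plan from $u_{j-1}$ to $u_j$ raises the potential by at most $A|u_j-u_{j-1}|$. Hence

$$\mathcal L\le\sum_j\ell(u_j,d_j)+A\sum_j|u_j-u_{j-1}|+3\varepsilon\mathcal L+1,$$

which is Theorem 3. ∎
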